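\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\HB}{R^{HB}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1}\par}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{On the Rate Loss of Multistage Successive Refinement with Degraded Side Informations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether all sources are nearly successively refinable in the generalized sense of Tian and Diggavi, in which each cumulative rate of a progressive Wyner-Ziv code is compared with the Heegard-Berger rate of the stages served so far. The source is real and memoryless with finite variance, the distortion is squared error, and the side informations are degraded. Without side information, half a bit is known to suffice for any number of stages. With side information, we show that the worst-case loss over $N$ stages is exactly $(N-1)/2$ bits. This value is approached by a Gaussian source with non-Gaussian side informations. When $N$ is unrestricted, the best multiplicative guarantee is exactly $e$, even if an arbitrary additive constant is also allowed. If the side informations are produced by additive Gaussian noise, then for every source the loss at a stage of Heegard-Berger rate $R$ is $O(1+\sqrt R)$. Even in this case it can grow at least logarithmically in $N$, so that no constant bound holds.
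\end{abstract}

\section{Introduction}

A source is successively refinable if one progressive description can be optimal at several distortion levels \cite{Kos,EC}. Many sources lack this property, but under squared error little is lost. Lastras and Berger \cite{LB} proved that every source has a progressive code within half a bit of the rate-distortion function at all stages, however many stages there are; see also \cite{FE}. Their proof uses additive Gaussian test channels, as does Zamir's half-bit bound \cite{Zam} for the Wyner-Ziv problem \cite{WZ}.

Steinberg and Merhav \cite{SM} considered successive refinement when the side information at the decoder improves from stage to stage, and Tian and Diggavi \cite{TD} found the rate region for any number of stages. The latter work points out that a comparison with the Wyner-Ziv rates mixes two effects. One is the need to serve several different side informations, which is already present in the non-progressive problem of Heegard and Berger \cite{HB} and Kaspi \cite{Kas}. The other is the progressive requirement itself. To isolate the second effect, \cite{TD} calls a source {\em generalized successively refinable} if every prefix of the description can have the Heegard-Berger rate. This was verified for jointly Gaussian variables and for a two-stage binary example. The vector Gaussian region was later determined in \cite{XGLC}. Rate-loss bounds for multiresolution codes with side information were studied in \cite{FZ}, and constant gaps for two stages in the reverse order of side information quality were obtained in \cite{TD2}.

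These results suggest that the progressive requirement alone should cost at most a universal constant, as it does without side information. To our knowledge this has not been examined. In this work we show that it is false, and we find the guarantees that replace it.

First, the worst-case loss over $N$ stages is exactly $(N-1)/2$ bits. The upper bound is the familiar test channel argument, and the new part is that each of its half bits can be forced. The example starts from the observation of Perron, Diggavi and Telatar \cite{PDT} that an encoder who knows the side information does better in the Gaussian Heegard-Berger problem. We make this advantage available to an uninformed encoder, but only at the price of a very long early description.

Second, the loss can be a fixed fraction of the rate, however large the rate is. A factor $e$ always suffices, by the randomized doubling strategy for online bidding, whose optimality for bidding is due to Chrobak, Kenyon, Noga and Young \cite{CKNY}. We show that degraded side information embeds the bidding problem in the squared-error coding of one real variable. Hence $e$ cannot be improved.

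Third, we consider arbitrary sources whose side informations come from additive Gaussian noise. Here the loss is at most of the order of the square root of the rate, so the factor $e$ is replaced by $1$ at high rate. The loss is nevertheless unbounded. Its exact order of growth in this class is not determined.

Section \ref{sec:not} defines the loss and collects some identities. Sections \ref{sec:add} and \ref{sec:mult} give the additive and multiplicative results, Section \ref{sec:gauss} treats Gaussian noise, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Notation and Problem Statement}
\label{sec:not}

An {\em instance} consists of a real random variable $X$ of finite variance, side informations with $X\leftrightarrow Y_N\leftrightarrow\cdots\leftrightarrow Y_1$, and distortions $D_1,\dots,D_N>0$. By the Markov condition we may assume, when convenient, that $Y_{i+1}$ contains $Y_i$. We write $W^i=(W_1,\dots,W_i)$, $\mmse(X|U)=\E(X-\E[X|U])^2$ and $\|X\|=(\E X^2)^{1/2}$. The function $\log$ is to base 2, and $\Gamma$ denotes a standard normal variable independent of everything else.

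\begin{definition}
A {\em scheme} is a sequence $W=(W_1,W_2,\dots)$ with $W\leftrightarrow X\leftrightarrow(Y_1,\dots,Y_N)$. It is {\em $m$-feasible} if $\mmse(X|W^i,Y_i)\le D_i$ for all $i\le m$, and {\em feasible} if it is $N$-feasible. Its cumulative rates are
\[
C_m(W)=\sum_{i=1}^m I(X;W_i|W^{i-1},Y_i).
\]
The infimum of $C_m(W)$ over $m$-feasible schemes is denoted by $\HB_m$.
\end{definition}

For finite alphabets, $\HB_m$ is the Heegard-Berger function $R_{HB}(D_1,\dots,D_m)$ \cite{HB}. By \cite[Theorem 1]{TD}, the progressive rate region is the closure of the set of nonnegative vectors satisfying $R_1+\cdots+R_m\ge C_m(W)$, $1\le m\le N$, for some feasible $W$. As in the Gaussian example of \cite{TD}, the same expressions are used for general alphabets; see \cite{Wyn} for the quantization technique. All theorems below are statements about these expressions.

\begin{definition}
The {\em rate loss} of an instance is
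\[
L=\inf_{W\ \mathrm{feasible}}\ \max_{1\le m\le N}\,[\,C_m(W)-\HB_m\,].
\]
\end{definition}

Generalized successive refinability is the case $L=0$. Note that $C_m(W)$ and $\HB_m$ are nondecreasing in $m$. We repeatedly use the fact that
\begin{equation}\label{eq:drop}
I(X;A|U,T)\le I(X;A|U)\qquad\text{if } A\leftrightarrow(X,U)\leftrightarrow T .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $W$ be a scheme.
\begin{enumerate}
\item We have
\begin{align}
C_m(W)&=I(X;W^m|Y_m)+\sum_{i<m}I(W^i;Y_{i+1}|Y_i)\label{eq:f1}\\
&=I(X;W^m,Y_m)-I(X;Y_1)-\sum_{i<m}I(X;Y_{i+1}|W^i,Y_i),\label{eq:f2}
\end{align}
where (\ref{eq:f2}) requires $I(X;Y_m)<\infty$.
\item If $V$ is a scheme and $W^i$ is a function of $V^i$ for all $i\le m$, then $C_m(W)\le C_m(V)$.
\item Let $A$ be conditionally independent of all other variables given $X$. Appending $A$ to $W_i$ raises each $C_m$ by at most $I(X;A|W^i,Y_i)$. If $A=X+\sqrt v\,\Gamma$, this is at most $\frac12\log(1+\mmse(X|W^i,Y_i)/v)$.
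\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:basic}}
By the Markov condition and the chain rule,
\[
I(X;W_i|W^{i-1},Y_i)=\sum_{l=i}^{m-1}I(Y_{l+1};W_i|W^{i-1},Y_l)+I(X;W_i|W^{i-1},Y_m).
\]
Summing over $i$ gives (\ref{eq:f1}), and part 2 follows from it. Expanding $I(X;Y_1,W_1,\dots,Y_m,W_m)$ in the order written gives (\ref{eq:f2}). In part 3, the $i$-th term of $C_m$ grows by $I(X;A|W^i,Y_i)$, and later terms do not grow, by (\ref{eq:drop}). The last claim holds because the Gaussian law maximizes entropy for a given variance. \done

\begin{lemma}\label{lem:splice}
Let $a<b$, let $W$ be $a$-feasible, and let $V$ be $b$-feasible and conditionally independent of $W$ given $X$. Continue $W$ by $W_i=V^i$ for $a<i\le b$. Then $W$ is $b$-feasible and
\begin{equation}\label{eq:splice}
C_b(W)\le C_a(W)+C_b(V)-C_a(V)+I(X;V^a|W^a,Y_a)\le C_a(W)+C_b(V).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lem:splice}}
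By (\ref{eq:drop}), the term of stage $a+1$ is at most $I(X;V^a|W^a,Y_a)+I(X;V_{a+1}|V^a,Y_{a+1})$, and each later term is at most the corresponding term for $V$. Finally $I(X;V^a|W^a,Y_a)\le I(X;V^a|Y_a)\le C_a(V)$ by (\ref{eq:f1}). \done

\section{The Worst-case Rate Loss}
\label{sec:add}

The following theorem is the first main result.

\begin{theorem}\label{th:add}
\begin{enumerate}
\item Every $N$-stage instance has $L\le(N-1)/2$.
\item Let $X$ be standard Gaussian, $N\ge2$, $\epsilon>0$ and $K<\infty$. There exist degraded side informations and distortions such that every feasible scheme with $C_{N-1}(W)\le\HB_{N-1}+K$ has
\[
C_N(W)\ge \HB_N+\frac{N-1}{2}-\epsilon .
\]
\end{enumerate}
Consequently the supremum of $L$ over $N$-stage instances is $(N-1)/2$.
\end{theorem}

\pf{part 1}
Let $G_i=X+\sqrt{D_i}\,\Gamma_i$ with independent noises. Let $V$ be a nearly optimal scheme for $\HB_N$, conditionally independent of the $G_i$ given $X$. The scheme $W=(G_1,\dots,G_{N-1},V^N)$ is feasible. Appending $G_i$ to $V_i$ for $i<N$ raises $C_N(V)$ by at most $(N-1)/2$, by part 3 of Lemma \ref{lem:basic}. By part 2 of that lemma, the resulting rate is at least $C_N(W)$. For $m<N$, the same comparison with a nearly optimal scheme for $\HB_m$ gives $C_m(W)\le\HB_m+m/2$. \done

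Part 2 is proved in Appendix \ref{app:add}; the idea is as follows. Let $D_1\gg D_2\gg\cdots$, and let the decoder receive $S_i=X+Z_i$ just after stage $i$, where $Z_i$ is Gaussian with variance $D_i$. By (\ref{eq:f2}), a scheme benefits when $S_i$ is hard to predict from what the decoder already has. An ordinary description of distortion $D_i$ leaves $S_i$ with variance at most $2D_i$. The estimate $X-Z_i$ has the same distortion but leaves variance about $4D_i$, which is worth an extra half bit.

The encoder cannot form this estimate, since it does not know $Z_i$. We therefore place it in the side information, encrypted by a randomly chosen entry of a long table. The table is read from remote digits of $X$. The last stage needs these digits anyway, so an encoder concerned only with $C_N$ sends the table early, at no extra cost. A progressive encoder cannot afford the table, and it loses half a bit at each of the first $N-1$ stages.

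\paragraph*{Remark 1} When all the $Y_i$ coincide, the sum in (\ref{eq:f1}) vanishes, and nested Gaussian test channels give $L\le1/2$ as in \cite{LB}. The growth with $N$ is thus caused by the improvement of the side information. Also, the Gaussian source has zero loss with jointly Gaussian side informations \cite{TD}, yet it is a worst source when the side informations are unrestricted.

\section{The Worst-case Rate Ratio}
\label{sec:mult}

In the example above the loss is small compared with the rates. One might therefore hope for a bound $C_m\le(1+o(1))\HB_m$ at high rate, uniformly in $N$. The next theorem rules this out.

\begin{theorem}\label{th:mult}
\begin{enumerate}
\item For every instance and every $\eta>0$, some feasible scheme has $C_m(W)\le e(\HB_m+\eta)$ for all $m$.
\item For every $c<e$ and $b<\infty$, there is an instance with finite-valued $X,Y_1,\dots,Y_N$, for some $N$, in which every feasible scheme has $C_m(W)>c\,\HB_m+b$ for some $m$.
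\end{enumerate}
\end{theorem}

\pf{part 1}
We use randomized doubling; see \cite{CKNY}. Let $\theta$ be uniform on $[0,1)$ and independent of the source. Let $r_m$ be the smallest number $e^{\theta+l}$, $l\in\mathbb Z$, that is at least $\HB_m+\eta$. Group the stages into blocks on which $r_m$ is constant. For a block ending at stage $j$, choose a $j$-feasible scheme with $C_j\le r_j$, and join these schemes by Lemma \ref{lem:splice}. Given $\theta$, we have $C_m\le r_m(1+e^{-1}+e^{-2}+\cdots)$. Include $\theta$ in $W_1$ and use $\E r_m=(e-1)(\HB_m+\eta)$. \done

Part 2 is proved in Appendix \ref{app:mult}. The source contains $k$ independent keys of increasing length, and the stages form $k$ long epochs. At each stage a new digit of $X$ must be estimated. The side information for this digit is usually a very good binary symmetric channel, and on rare occasions it is an encryption. In epoch $j$, any key numbered $j$ or higher decrypts it. We show that describing the digits themselves is too expensive, and that no mixture of partial information can replace a key. The encoder must then buy keys without knowing the last epoch to be served, which is the bidding problem.

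\section{Arbitrary Sources with Gaussian Observation Noise}
\label{sec:gauss}

We say that an instance has {\em Gaussian noise} if the channel from $X$ to $Y_i$ is $\sqrt{s_i}X+\Gamma$, where $0\le s_1\le\dots\le s_N$. The source remains arbitrary. Both constructions above use side information that is sensitive to remote digits of $X$. Gaussian noise has no such sensitivity, and the next lemma expresses the consequence: whatever a scheme reveals below the current distortion level is wasted, up to a constant.

The distortions can be normalized first. Any scheme has $\mmse(X|W^i,Y_i)\le1/s_i$, and this quantity is nonincreasing in $i$. We may therefore assume, without changing which schemes are $m$-feasible, that
\begin{equation}\label{eq:norm}
D_1\ge\dots\ge D_N,\qquad s_iD_i\le1 .
\end{equation}

\begin{lemma}\label{lem:low}
There is an absolute constant $c_0$ such that, in every instance with Gaussian noise satisfying (\ref{eq:norm}), every $a$-feasible scheme $V$ satisfies
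\[
C_a(V)\ge\HB_a+I(X;V^a|G,Y_a)-c_0,\qquad G=X+\sqrt{D_a}\,\Gamma .
\]
\end{lemma}

The proof is in Appendix \ref{app:low}. The lemma allows the encoder to switch from one optimal scheme to another at bounded cost.

\begin{theorem}\label{th:sqrt}
There is an absolute constant $c$ such that every instance with Gaussian noise has a feasible scheme with
\[
C_m(W)\le\HB_m+c\Big(1+\sqrt{\HB_m}\Big),\qquad 1\le m\le N .
\]
\end{theorem}

\pf{Theorem \ref{th:sqrt}}
Group the stages into blocks on which $k=\lceil(\HB_m)^{1/2}\rceil$ is constant. For a block $a<m\le b$, choose a $b$-feasible $V$ with $C_b(V)\le\HB_b+1$, and join it to the earlier blocks by Lemma \ref{lem:splice}. For $a\geq1$, with $G$ as in Lemma \ref{lem:low},
\[
I(X;V^a|W^a,Y_a)\le I(X;G|W^a,Y_a)+I(X;V^a|G,Y_a)\le\tfrac12+C_a(V)-\HB_a+c_0 .
\]
Hence (\ref{eq:splice}) gives $C_b(W)-\HB_b\le C_a(W)-\HB_a+c_0+2$. At most $k+1$ blocks have index at most $k$. For a stage $m$ in the block of index $k$ we thus have $C_m(W)\le k^2+(k+1)(c_0+2)$, and $k\le1+(\HB_m)^{1/2}$. \done

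The constants of the individual switches do accumulate in some instances: no choice of scheme gives a universal constant bound.

\begin{theorem}\label{th:log}
For all sufficiently large $N$, there is an $N$-stage instance with a finite-valued source and Gaussian noise for which $L\ge\frac1{33}\log N-3$.
\end{theorem}

The proof is in Appendix \ref{app:log}, and no attempt is made to optimize the constant. Each digit of the source has a coarse part and a fine part. Describing the fine part meets the current distortion and leaves the next observation slightly more informative, but it takes many bits. An encoder that avoids these long descriptions incurs a small permanent loss at every stage.

\section{Conclusion}
\label{sec:con}

The half-bit theorem of Lastras and Berger does not extend to generalized successive refinability. Under squared error with degraded side informations, the exact worst-case guarantees are $(N-1)/2$ bits for $N$ stages and a factor $e$ for an unrestricted number of stages. With Gaussian observation noise the loss is sublinear in the rate but still unbounded. The source in Theorem \ref{th:log} has $\HB_N\le H(X)=O(N\log N)$, so the worst-case loss in this class lies between the logarithm and the square root of the rate. Closing this gap remains open.

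\appendix
\section{Proof of Part 2 of Theorem \ref{th:add}}
\label{app:add}

Let $n=N-1$ and $\eta\in(0,1)$. The parameters are chosen in the order $D_1,\dots,D_n,q,M,T,D_N$.

\medskip\noindent{\em The side informations}

For $i\le n$, let $Z_i\sim\mathcal N(0,D_i)$ and $Z_i'\sim\mathcal N(0,\eta D_i)$ be independent of each other and of $X$, and put
\[
S_i=X+Z_i,\qquad V_i=X-(1-\eta)Z_i+Z_i' .
\]
Given $(S^{i-1},V^{i-1})$, the variable $X$ is Gaussian with a variance $\tau>0$ that does not depend on $D_i$. The difference $S_i-V_i$ has variance $((2-\eta)^2+\eta)D_i$, and its conditional covariance with $V_i$ is $O(D_i)$. Conditioning on $V_i$ therefore lowers its variance by $O(D_i^2/\tau)$. Choosing the $D_i$ successively small enough, we obtain
\begin{equation}\label{eq:four}
h(S_i|S^{i-1},V^i)\ge\tfrac12\log\big(2\pi e(2-\eta)^2D_i\big).
\end{equation}
Since $\E(X-V_i)^2=(1-\eta+\eta^2)D_i<D_i$, there are an integer $q\ge2$ and quantized versions $Q_i\in\mathbb Z_q$ of the $V_i$ with $\mmse(X|Q_i)\le D_i$.

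Arrange the $nM$ base-$q$ digits of $\lfloor TX\rfloor \bmod q^{nM}$ into tables $F=(F_1,\dots,F_n)$, with $F_i\in\mathbb Z_q^M$. Given $\Omega=(S^n,V^n)$, the variable $X$ is Gaussian with a fixed positive variance, so $F$ becomes conditionally uniform as $T\to\infty$. For given $M$, choose $T$ so that
\begin{equation}\label{eq:unif}
H(F|\Omega)\ge nM\log q-\eta .
\end{equation}
In particular $I(F;\Omega)\le\eta$. Let $J_1,\dots,J_n$ be uniform on $\{1,\dots,M\}$ and independent of everything else. Define
\[
E_i=\big(J_i,\ Q_i+F_i[J_i]\bmod q\big),\qquad Y_i=(S^{i-1},E^i)\ \ (i\le n),\qquad Y_N=(S^n,E^n).
\]
These side informations are degraded. In (\ref{eq:f2}), write each subtracted mutual information as a difference of entropies. The entropies conditioned on $X$ do not depend on $W$, so
\begin{equation}\label{eq:CN}
C_N(W)=c+I(X;W^N,Y_N)-\sum_{i\le n}h(S_i|W^i,Y_i)-\sum_{i<n}H(E_{i+1}|W^i,Y_i,S_i),
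\end{equation}
where $c$ is finite and does not depend on $W$.

\medskip\noindent{\em The upper bound on $\HB_N$}

Take $W_i=F_i$ for $i\le n$ and $W_N=X+\sqrt{D_N}\,\Gamma$. This is feasible because $(F_i,E_i)$ determines $Q_i$. The pair $(W^i,Y_i)$ is a function of $(F,S^{i-1},V^i,J^i)$. By (\ref{eq:four}) and (\ref{eq:unif}),
\begin{align*}
h(S_i|W^i,Y_i)&\ge h(S_i|S^{i-1},V^i)-I(F;\Omega)\ge\tfrac12\log\big(2\pi e(2-\eta)^2D_i\big)-\eta,\\
H(E_{i+1}|W^i,Y_i,S_i)&\ge\log M+\frac1M\sum_jH(F_{i+1}[j]\,|\,F^i,\Omega)\ge\log(Mq)-\eta .
\end{align*}
Moreover $I(X;W^N,Y_N)\le I(X;W_N,\Omega)+H(F|W_N)$. As $D_N\to0$, the first term is $\frac12\log(1/D_N)+o(1)$. The second tends to zero by Fano's inequality, since $F$ is a finite-valued step function of $X$. Choose $D_N$ so that $I(X;W^N,Y_N)\le\frac12\log(1/D_N)+\eta$.

\medskip\noindent{\em The lower bound on $C_N$}

Let $W$ be feasible with $C_n(W)\le\HB_n+K$. Clearly $I(X;W^N,Y_N)\ge\frac12\log(1/D_N)$, and each term of the last sum in (\ref{eq:CN}) is at most $\log(Mq)$. Fix $i\le n$ and put $U=(W^i,S^{i-1},E^{i-1})$, so that $(W^i,Y_i)=(U,E_i)$. By (\ref{eq:f1}),
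\[
I(X;U)\le I(X;Y_i)+C_n(W)\le I(X;S^n)+n\log q+\HB_n+K\le K' .
\]
Here $K'$ does not depend on $M$, $T$ or $D_N$, because Gaussian test channels give $\HB_n\le\frac12\log(1+\sum_{l\le n}1/D_l)$.

Let $\bar X$ be a finite quantization of $X$, fixed before $M$. The index $J_i$ is independent of $(X,U,Q_i)$. Hence, as in the standard bound for random access codes \cite{Nay},
\begin{align*}
H(E_i|U,\bar X)&\ge\log M+\frac1M H(F_i|U,\bar X,Q_i)\\
&\ge\log(Mq)-\frac{\eta+K'+H(\bar X)+\log q}{M}.
\end{align*}
Thus $I(\bar X;E_i|U)=O(1/M)$, uniformly in $W$, $T$ and $D_N$. As $\bar X$ is bounded, Pinsker's inequality gives
\[
\mmse(\bar X|U)-\mmse(\bar X|U,E_i)=\E\big(\E[\bar X|U,E_i]-\E[\bar X|U]\big)^2=O(1/M).
\]
Replacing $X$ by $\bar X$ changes any root mean square error by at most $\|X-\bar X\|$. Taking $\bar X$ fine enough and then $M$ large enough, we get $\mmse(X|U)\le(1+2\eta)D_i$ for every $i\le n$. Since $Z_i$ is independent of $(X,U)$,
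\[
h(S_i|W^i,Y_i)\le h(S_i|U)\le\tfrac12\log\big(2\pi e(2+2\eta)D_i\big).
\]
Substituting the two sets of bounds into (\ref{eq:CN}) yields
\[
C_N(W)-\HB_N\ge\frac n2\log\frac{(2-\eta)^2}{2+2\eta}-2n\eta .
\]
The right side tends to $n/2$ as $\eta\to0$. \done

\section{Proof of Part 2 of Theorem \ref{th:mult}}
\label{app:mult}

We may assume $c,b\ge0$. Choose an integer $k$ and then a positive integer $a$ so that
\begin{equation}\label{eq:ka}
a\,e\ln(k+1)-k(1+\log k)>c\,a\,(2+\ln k)+b .
\end{equation}
These are fixed, and all limits below are as $n\to\infty$. Put
\[
\gamma=n^{-1/2},\qquad p=\frac1{n\sqrt{\log n}},\qquad \epsilon=n^{-2},\qquad \delta=(1-p)\gamma(1-\gamma).
\]

\noindent{\em The instance}

There are $N=kn$ stages, and epoch $j$ consists of the stages $(j-1)n<i\le jn$. Let $F_1,\dots,F_k$ be independent keys, with $F_l$ uniform on $\{0,1\}^{a(l+1)}$, and let $\mathcal F$ be the alphabet of $F=(F_1,\dots,F_k)$. Let $B_1,\dots,B_N$ be independent fair bits, independent of $F$. With an injection $\phi:\mathcal F\to[0,1)$, set
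\[
X=\sum_{i=1}^N\epsilon^iB_i+\epsilon^{N+1}\phi(F).
\]
This determines $(B^N,F)$. In epoch $j$, write $f\sim f'$ if $f_l\ne f'_l$ for all $l\ge j$. This relation is symmetric, and every $f$ has the same number $d\le|\mathcal F|$ of neighbors. For each stage $i$, generate $S_i$ with fresh randomness as follows.
\begin{itemize}
\item With probability $1-p$, it is the output $Z_i$ of a binary symmetric channel with input $B_i$ and crossover probability $\gamma$.
\item With probability $p$, it is a pair $(\Phi_0,\Phi_1)$, where $\Phi_{B_i}=F$ and $\Phi_{1-B_i}$ is a uniformly chosen neighbor of $F$.
\end{itemize}
Let $Y_i=(B^{i-1},S^i)$ and $D_i=\epsilon^{2i}(\sqrt\delta+2\epsilon)^2$. Given $B^{i-1}$, the variable $\epsilon^{-i}X$ is a known shift of $B_i$ plus a term in $[0,2\epsilon]$. Thus $\mmse(B_i|W^i,Y_i)\le\delta$ suffices for the $i$-th constraint, and that constraint implies
\begin{equation}\label{eq:need}
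\mmse(B_i|W^i,Y_i)\le(\sqrt\delta+4\epsilon)^2\le\delta+12\epsilon .
\end{equation}
In epochs $1,\dots,j$, the key $F_j$ identifies $B_i$ whenever $S_i$ is a pair. Sending $F_j$ at the first stage therefore shows that $\HB_{jn}\le a(j+1)$.

Suppose, for a contradiction, that for all large $n$ some feasible $W$ satisfies
\begin{equation}\label{eq:contra}
C_{jn}(W)\le c\,a(j+1)+b,\qquad 1\le j\le k .
\end{equation}

\noindent{\em Each epoch requires a key}

Put $U_i=(W^i,B^{i-1},S^{i-1})$. The variables $(B^{i-1},S^{i-1})$ are independent of $(B_i,Z_i)$, so (\ref{eq:f1}) gives
\[
C_N(W)\ge\sum_{i\le N}I(W^i;B_i|Y_i)\ge(1-p)\sum_{i\le N}I(U_i;B_i|Z_i).
\]
Hence epoch $j$ contains a stage, whose index we drop, with $I(U;B|Z)=O(1/n)$.

Two standard inequalities apply to $U\leftrightarrow B\leftrightarrow Z$. The first is $I(U;Z)\le(1-2\gamma)^2I(U;B)$ \cite{AG}. It gives $I(U;B)\le I(U;B|Z)/(4\gamma(1-\gamma))\to0$. The second is the bound $D(\pi\|\gamma)\ge(\pi-\gamma)^2\log\frac{1-\gamma}\gamma$ on the binary divergence, valid for $\gamma<1/2$ and all $\pi\in[0,1]$ \cite{OW}. With $\pi=P(B\ne Z|U,Z)$ we have $I(U;B|Z)=\E D(\pi\|\gamma)$, and so
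\[
\gamma(1-\gamma)-\mmse(B|U,Z)=\E(\pi-\gamma)^2=O\Big(\frac1{n\log n}\Big)=o(p).
\]
Since also $\epsilon=o(p)$, (\ref{eq:need}) forces $\mmse(B|U,\Phi_0,\Phi_1)\to0$.

For $x\in\{0,1\}$, let $\pi_x(f)=P(B=x,F=f|U)$, and let $\Sigma=\sum_{f_0\sim f_1}\pi_0(f_0)\pi_1(f_1)$. Then
\[
\mmse(B|U,\Phi_0,\Phi_1)=\frac1d\,\E\sum_{f_0\sim f_1}\frac{\pi_0(f_0)\pi_1(f_1)}{\pi_0(f_0)+\pi_1(f_1)}\ge\frac{\E\Sigma}d,
\]
so $\E\Sigma\to0$. Let $f_x^*$ maximize $\pi_x$, and define the guess $\hat F^{(j)}=f^*_{1-B}$. Because $I(U;B)\to0$, with probability tending to one both values of $B$ have conditional probability at least $1/4$. On this event $\pi_x(f^*_x)\ge1/(4|\mathcal F|)$ for both $x$, and hence $P(F\sim\hat F^{(j)}|U)\le8|\mathcal F|\Sigma$. We conclude that, with probability tending to one, for every $j$ the guess $\hat F^{(j)}$ agrees with $F$ in some coordinate $l\ge j$.

\medskip\noindent{\em The cost of the keys}

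Let $m=jn$. The guesses $\hat F^{(1)},\dots,\hat F^{(j)}$ are functions of $(W^m,Y_m,B_m)$. Let $\mathcal T_j$ be the set of coordinates in which at least one of them is correct. Unless one of the $S_i$ is a pair, $(Y_m,B_m)$ says nothing about $F$. Therefore $I(F;Y_m,B_m)\le Np\log|\mathcal F|\to0$, and
\begin{align}
C_m(W)\ge I(F;W^m|Y_m,B_m)&\ge\sum_{l=1}^kI(F_l;\hat F^{(1)},\dots,\hat F^{(j)})-o(1)\nonumber\\
&\ge a\,\E\sum_{l\in\mathcal T_j}(l+1)-k(1+\log k)-o(1).\label{eq:keys}
\end{align}
The second step uses the independence of the keys, and the last is Fano's inequality for lists of size at most $k$.

It remains to apply the bidding lower bound of \cite{CKNY}, for which we give a short proof. Take the weights $\mu_j=1/(j(j+1))$ for $j<k$ and $\mu_k=1/k$. Then $\sum_{i\ge j}\mu_i=1/j$ and $\sum_j\mu_j(j+1)\le2+\ln k$. The sets $\mathcal T_j$ increase with $j$. Suppose that each $\mathcal T_j$ contains an element $l\ge j$. Starting from $l_0=0$, choose $l_t\in\mathcal T_{l_{t-1}+1}$ with $l_t>l_{t-1}$, until $k$ is reached. Since $x\ge e\ln x$,
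\[
\sum_j\mu_j\sum_{l\in\mathcal T_j}(l+1)\ge\sum_t\frac{l_t+1}{l_{t-1}+1}\ge e\ln(k+1).
\]
Averaging (\ref{eq:contra}) and (\ref{eq:keys}) with the weights $\mu_j$ and letting $n\to\infty$ contradicts (\ref{eq:ka}). \done

\section{Proof of Lemma \ref{lem:low}}
\label{app:low}

We need a continuity estimate for the MMSE that is uniform in the input. Related continuity results are in \cite{WV}.

\begin{lemma}\label{lem:cont}
For jointly distributed $X_0,X_1,T$ and $s>0$,
\[
\big|\mmse(X_0|T,\sqrt sX_0+\Gamma)-\mmse(X_1|T,\sqrt sX_1+\Gamma)\big|\le13\,s^{-5/6}\|X_0-X_1\|^{1/3}.
\]
\end{lemma}

\pf{Lemma \ref{lem:cont}}
By scaling let $s=1$. The two errors are then $e_x=\mmse(\Gamma|T,X_x+\Gamma)\le1$, for $x=0,1$. Put $\Delta=X_1-X_0$ and $u=\|\Delta\|^{1/3}$; we may assume $0<u\le1$. Let $\psi$ be truncation to $[-1/u,1/u]$, and let $f(T,X_0+\Gamma)=\psi(\E[\Gamma|T,X_0+\Gamma])$. Then
\[
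\E\big(\psi(\Gamma)-f(T,X_0+\Gamma)\big)^2\le e_0 ,
\]
and the integrand lies in $[0,4/u^2]$. Given $(X_0,X_1,T)$, the laws of $\Gamma$ and $\Gamma+\Delta$ are within total variation $|\Delta|/2$. Hence
\[
\E\big(\psi(\Gamma+\Delta)-f(T,X_1+\Gamma)\big)^2\le e_0+2u .
\]
Also $\|\Gamma-\psi(\Gamma+\Delta)\|\le\|\Gamma-\psi(\Gamma)\|+u^3\le2u$, because $|\Gamma-\psi(\Gamma)|\le u\Gamma^2/4$. Thus $e_1\le(\sqrt{e_0+2u}+2u)^2\le e_0+13u$, and the claim follows by symmetry. \done

\noindent{\em Removing the fine information}

Let the encoder generate its own copy $G'$ of $G$. Draw $X'$ from $P_{X|G}(\cdot|G')$, and then draw $V'$ from $P_{V|X}(\cdot|X')$. Then $V'$ is a scheme, $(X',V')$ has the law of $(X,V)$, and $\|X-X'\|^2\le2D_a$. Put
\[
m_i(s)=\mmse(X|V^i,\sqrt sX+\Gamma),\qquad m_i'(s)=\mmse(X|V'^i,\sqrt sX+\Gamma).
\]
Applying Lemma \ref{lem:cont} to $X'$ and $X$, with $T=V'^i$, gives
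\begin{equation}\label{eq:mm}
|m_i(s)-m_i'(s)|\le15\,s^{-5/6}D_a^{1/6}.
\end{equation}
By the I-MMSE relation \cite{GSV}, $I(X;Y_{i+1}|V^i,Y_i)=\frac{\log e}2\int_{s_i}^{s_{i+1}}m_i(s)\,ds$, and similarly for $V'$. By (\ref{eq:mm}) and (\ref{eq:norm}), the sums in (\ref{eq:f2}) for $V$ and $V'$ differ by at most $45\log e$. For the first term of (\ref{eq:f2}), we have $I(X;V'^a,Y_a)\le I(X;G,Y_a)$, whereas
\[
I(X;V^a,Y_a)\ge I(X;V^a,G,Y_a)-\tfrac12=I(X;G,Y_a)+I(X;V^a|G,Y_a)-\tfrac12 .
\]
Therefore
\begin{equation}\label{eq:Vp}
C_a(V')\le C_a(V)-I(X;V^a|G,Y_a)+\tfrac12+45\log e .
\end{equation}

\noindent{\em Restoring the distortions}

For $l\ge0$, put $d=2^lD_a$, $\epsilon=2^{-l/11}$ and $t=\epsilon/d$. Let class $l$ consist of the stages $i\le a$ with $d\le D_i<2d$. At the first stage of each nonempty class, append two independent observations to the scheme.

The first is $\sqrt tX+\Gamma$. By (\ref{eq:mm}), each stage $i$ of the class then has distortion at most
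\[
m_i'(s_i+t)\le D_i+15\,t^{-5/6}D_a^{1/6}=D_i+15\epsilon d\le(1+15\epsilon)D_i .
\]
By Lemma \ref{lem:basic} and (\ref{eq:drop}), with $i$ the first stage of the class, the cost is at most
\[
\frac{\log e}2\int_{s_i}^{s_i+t}m'_i(s)\,ds\le\frac{\log e}2\big(2dt+90(tD_a)^{1/6}\big)=\frac{\log e}2\,(2\epsilon+90\epsilon^2).
\]

The second observation is $X+\sqrt{d/2}\,\Gamma$ with probability $q=\min(1,30\epsilon)$, and an erasure otherwise. It lowers the distortion to at most $(1-q)(1+15\epsilon)D_i+qD_i/2\le D_i$, and it costs at most $\frac q2\log65$.

The resulting scheme is $a$-feasible. Its rate exceeds $C_a(V')$ by at most an absolute constant times $\sum_{l\ge0}2^{-l/11}$. Together with (\ref{eq:Vp}), this proves the lemma. \done

\section{Proof of Theorem \ref{th:log}}
\label{app:log}

Let $K\ge2$ be an integer, $M=2^{2K}$ and $\delta=1/100$. Let $A$ be uniform on $\{-1,1\}$. Let $U$ be independent of $A$ and uniform on $M$ equally spaced points from $-1$ to $1$. Put $B=A+\delta U$ and $Z=\sqrt sB+\Gamma$, and define
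\[
g=\max\{I(B;Z|T):\ \mmse(B|T)\le1\},
\]
where $T$ is generated from $B$. The maximum is attained, by the usual support lemma.

\begin{lemma}\label{lem:digit}
There is an absolute constant $c_1>0$ such that, for each $K$ and a suitable $s>0$, every $T$ with $\mmse(B|T)\le1$ and $I(B;T)\le K$ satisfies $I(B;Z|T)\le g-c_12^{-32K}$.
\end{lemma}

\pf{Lemma \ref{lem:digit}}
Given $T$, let $v$ and $\kappa$ be the variance and the third central moment of $B$. Put
\[
a=\E[A|T],\quad u=\E[U|T],\quad w=\Var(U|T)\le1,\quad \lambda=|v-1|+|\kappa| .
\]
We first claim that $|a|\le5\lambda+5\delta^2w$. If $|a|\ge1/2$, then $v\le(\sqrt{3/4}+\delta)^2<0.8$, and the claim follows. If $|a|<1/2$, expand $\kappa$ as
\[
-2a(1-a^2)-6\delta a\,\mathrm{Cov}(A,U|T)+3\delta^2\E[(A-a)(U-u)^2|T]+\delta^3\E[(U-u)^3|T].
\]
This gives $|\kappa|\ge|a|-5\delta^2w$, which proves the claim.

Next, $1\ge\E v=1+\delta^2\E w-\E a^2-2\delta\E[au]$. Using the claim,
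\[
\delta^2\E w\le\E a^2+2\delta\E|a|\le50\E\lambda^2+10\delta\E\lambda+(50\delta^2+10\delta)\delta^2\E w .
\]
Since $\lambda$ is bounded and $50\delta^2+10\delta<1$, it follows that $\E w=O(\|\lambda\|)$. On the other hand $H(U|T)\ge K$, so by Fano's inequality every estimate of $U$ errs with probability at least $1/4$. Hence $\E w\ge1/(4M^2)$. Thus $\E\lambda^2$ is at least an absolute constant times $M^{-4}$.

For an input of variance $v$ and third central moment $\kappa$ supported in $[-2,2]$, the mutual information at signal-to-noise ratio $s\le1$ is, in nats,
\[
\tfrac12\ln(1+sv)-\tfrac1{12}s^3\kappa^2+O(s^4),
\]
with an absolute implied constant. This follows from Taylor's theorem and \cite[Proposition 9]{GWSV}. That result gives the first two derivatives of the MMSE at $s=0$ as $-v^2$ and $2v^3-\kappa^2$, and the third derivative at any $s$ as the expectation of a fixed polynomial in the posterior central moments. Apply the expansion conditionally on $T$, and use $\E v\le1$ and the strong concavity of the logarithm on $[1,3]$. For an absolute $c'>0$ we obtain, in nats,
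\[
I(B;Z|T)\le\tfrac12\ln(1+s)-c's^3M^{-4}+O(s^4).
\]
The choice $T=U$ has $v=1$ and $\kappa=0$, so $g\ge\frac12\ln(1+s)-O(s^4)$ nats. Taking $s$ to be a small absolute constant times $M^{-4}$ leaves a gap of order $M^{-16}=2^{-32K}$. \done

\noindent{\em The instance}

Let $n=N-1$ and $K=\lfloor\frac1{33}\log N\rfloor$, and take $s$ from Lemma \ref{lem:digit}. Let $B_j=A_j+\delta U_j$, $j\le n$, be independent copies of $B$, and put $A_N=B_N=0$. Define
\[
X=\sum_{j=1}^n\epsilon^jB_j,\qquad s_1=0,\qquad s_{j+1}=s_j+s\epsilon^{-2j},\qquad D_j=(1+\epsilon)\epsilon^{2j}.
\]
Thus $Y_{j+1}$ is equivalent to $Y_j$ together with a fresh observation $\sqrt s\,\epsilon^{-j}X+\Gamma$. Below, $o(1)$ refers to $\epsilon\to0$ with $N$ fixed, and is uniform over schemes.

For a $j$-feasible $W$, put $T_j=(W^j,Y_j,B^{j-1})$ and $g_j=I(X;Y_{j+1}|W^j,Y_j)$. Values of $X$ with different $B^{j-1}$ are separated by at least a fixed multiple of $\epsilon^{j-1}$. The inequalities of Chebyshev and Fano therefore give $H(B^{j-1}|W^j,Y_j)=o(1)$. Given $B^{j-1}$, the variable $\epsilon^{-j}X$ is a known shift of $B_j+O(\epsilon)$. Hence $\mmse(B_j|T_j)\le1+o(1)$, and for $j\le n$,
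\begin{equation}\label{eq:gj}
g_j=I(B_j;\sqrt sB_j+\Gamma|T_j)+o(1).
\end{equation}
Here we used that the mutual information of a Gaussian channel with a fixed finite number of inputs is continuous in the input points, uniformly in the input law.

Revealing $B_j$ with probability $o(1)$ restores $\mmse(B_j|T_j)\le1$, and changes both $I(B_j;T_j)$ and (\ref{eq:gj}) by $o(1)$. So $g_j\le g+o(1)$ always, and by Lemma \ref{lem:digit},
\begin{equation}\label{eq:gap}
g_j\le g-c_12^{-32K}+o(1)\qquad\text{if } I(B_j;T_j)\le K-\tfrac12 .
\end{equation}
Since the digits are independent, (\ref{eq:f2}) gives
\[
C_m(W)\ge(m-1)H(B)+I(B_m;T_m)-\sum_{j<m}g_j-o(1).
\]

To bound $\HB_m$, take $W_j=(B^{j-1},T_j^*)$ for $j<m$, where $T_j^*$ is generated from $B_j$ and attains $g$. Take $W_m=(B^{m-1},A_m)$. This scheme is $m$-feasible for small $\epsilon$, because the later digits add only $O(\epsilon^{2j+2})$ to the distortion at stage $j$. As $s_j\epsilon^{2j}\to0$, we have $I(X;Y_j|B^{j-1})=o(1)$. This scheme therefore has $g_j=g+o(1)$ for $j<m$, and $I(X;W^m,Y_m)\le(m-1)H(B)+1+o(1)$. Comparing the two bounds, every feasible $W$ satisfies
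\begin{equation}\label{eq:last}
C_m(W)-\HB_m\ge I(B_m;T_m)-1+\sum_{j<m}(g-g_j)-o(1).
\end{equation}

Suppose that the left side is at most $K-2$ for every $m$. Then $I(B_m;T_m)\le K-1+o(1)$ for all $m\le n$, so (\ref{eq:gap}) applies at each of these stages. Taking $m=N$ in (\ref{eq:last}) gives
\[
K-2\ge(N-1)c_12^{-32K}-1-o(1).
\]
This is false for large $N$ and small $\epsilon$, because $2^{32K}\le N^{32/33}$. Hence $L\ge K-2\ge\frac1{33}\log N-3$. \done

\begin{thebibliography}{99}
\bibitem{Kos} V. N. Koshelev, ``Hierarchical coding of discrete sources,'' {\em Probl. Peredachi Inf.}, vol.~16, no.~3, 1980.
\bibitem{EC} W. H. R. Equitz and T. M. Cover, ``Successive refinement of information,'' {\em IEEE Trans. Inf. Theory}, vol.~37, no.~2, 1991.
\bibitem{LB} L. Lastras and T. Berger, ``All sources are nearly successively refinable,'' {\em IEEE Trans. Inf. Theory}, vol.~47, no.~3, 2001.
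\bibitem{FE} H. Feng and M. Effros, ``Improved bounds for the rate loss of multiresolution source codes,'' {\em IEEE Trans. Inf. Theory}, vol.~49, no.~4, 2003.
\bibitem{Zam} R. Zamir, ``The rate loss in the Wyner-Ziv problem,'' {\em IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{WZ} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' {\em IEEE Trans. Inf. Theory}, vol.~22, no.~1, 1976.
\bibitem{SM} Y. Steinberg and N. Merhav, ``On successive refinement for the Wyner-Ziv problem,'' {\em IEEE Trans. Inf. Theory}, vol.~50, no.~8, 2004.
\bibitem{TD} C. Tian and S. Diggavi, ``On multistage successive refinement for Wyner-Ziv source coding with degraded side informations,'' arXiv:cs/0605001, 2006.
\bibitem{HB} C. Heegard and T. Berger, ``Rate distortion when side information may be absent,'' {\em IEEE Trans. Inf. Theory}, vol.~31, no.~6, 1985.
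\bibitem{Kas} A. H. Kaspi, ``Rate-distortion function when side-information may be present at the decoder,'' {\em IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.
\bibitem{XGLC} Y. Xu, X. Guang, J. Lu, and J. Chen, ``Vector Gaussian successive refinement with degraded side information,'' arXiv:2002.07324, 2020.
\bibitem{FZ} H. Feng and Q. Zhao, ``On the rate loss of multiresolution source codes in the Wyner-Ziv setting,'' {\em IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{TD2} C. Tian and S. Diggavi, ``Side-information scalable source coding,'' arXiv:0707.4597, 2007.
\bibitem{PDT} E. Perron, S. Diggavi, and E. Telatar, ``The Kaspi rate-distortion problem with encoder side-information: Gaussian case,'' EPFL technical report, Infoscience record 59938.
\bibitem{CKNY} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, ``Incremental medians via online bidding,'' {\em Algorithmica}, vol.~50, 2008; arXiv:cs/0504103.
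\bibitem{Wyn} A. D. Wyner, ``The rate-distortion function for source coding with side information at the decoder II: General sources,'' {\em Inform. Control}, vol.~38, 1978.
\bibitem{Nay} A. Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in {\em Proc. IEEE FOCS}, 1999.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' {\em Ann. Probab.}, vol.~4, no.~6, 1976.
\bibitem{OW} E. Ordentlich and M. J. Weinberger, ``A distribution dependent refinement of Pinsker's inequality,'' {\em IEEE Trans. Inf. Theory}, vol.~51, no.~5, 2005.
\bibitem{WV} Y. Wu and S. Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' {\em IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
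\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' {\em IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011; arXiv:1004.3332.
\end{thebibliography}
\end{document}
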